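# Bayes Factors For Monotonicity: Optimal With Free Knots, Inconsistent On A Regular Grid

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the ordinary Bayes factor for monotonicity of a regression function under a step function prior. When the knots are random, we prove that it is consistent uniformly over bounded monotone functions, flat parts included, and that it attains the minimax separation rate in supremum norm, adaptively. Neither the hypotheses nor the loss are modified, and the prior does not depend on the sample size. The reason is that, with high probability, every jump of a posterior draw points in the right direction. When the knots are equally spaced, we find a sharp phase transition. With a geometric number of pieces, a smooth decreasing function is accepted if $\min f'^2>\frac23\int f'^2$ and is overwhelmingly rejected if the inequality is reversed.

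**Keywords:** Bayesian nonparametrics, Bayes factor, Shape constraints, Separation rate, Phase transition.

## 1 Introduction

Monotonicity is often assumed when a regression function is estimated, and one would like to know whether the data support it. We work in the model

$$Y_i=f(i/n)+\sigma_0\epsilon_i,\qquad \epsilon_i\overset{iid}{\sim}\mathcal N(0,1),\quad i=1,\dots,n,\tag{1}$$

with $\sigma_0>0$ unknown. Writing $\mathcal F$ for the non increasing functions on $[0,1]$, the hypotheses are

$$H_0:f\in\mathcal F\quad\text{versus}\quad H_1:f\notin\mathcal F.\tag{2}$$

Rate optimal frequentist tests are given by Dümbgen and Spokoiny (2001), Baraud et al. (2005) and Akakpo et al. (2014).

On the Bayesian side, Holmes and Heard (2003) proposed to fit an unconstrained step function with random change points and to compute a Bayes factor from the proportion of monotone draws. Scott et al. (2015) designed priors for this problem and studied the Bayes factor at a fixed regression function. Salomond (2013, 2018) found that the Bayes factor behaves poorly at the boundary of $\mathcal F$. He replaced $H_0$ by a neighbourhood of $\mathcal F$ whose radius depends on $n$ and has to be calibrated. Chakraborty and Ghosal (2021) enlarge the null for the same reason. Separation rates are available for these modified tests, but we know of none for the Bayes factor of a step function prior.

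### 1.1 The Bayes factor on a regular grid

For a prior $\Pi$ with $0<\Pi(\mathcal F)<1$, the Bayes factor is

$$B_{0,1}=\frac{\Pi(\mathcal F\mid Y)}{\Pi(\mathcal F^c\mid Y)}\,\frac{\Pi(\mathcal F^c)}{\Pi(\mathcal F)}.\tag{3}$$

Salomond (2013) uses a histogram with a random number $k$ of equal pieces. On the basis of simulations, he attributes the failure of (3) to the flat parts of $f$. We show that the failure is much wider, and that it is governed by

$$\kappa(f)=\frac{\min_x f'(x)^2}{\int_0^1f'(x)^2dx}.$$

The critical value is $2/3$ for a geometric prior on $k$ and $1/3$ for a Poisson prior. Under both priors, the Bayes factor concludes that $e^{-x}$ is not monotone.

### 1.2 Letting the knots move

Our main result is that the defect comes from the grid. Keep the Poisson prior on $k$ and the priors on the heights and the variance, and place the knots uniformly at random. Then (3) is an adaptive minimax test of (2). The same posterior tests unimodality and bounds on the number of modes, and it contracts at the minimax rate in supremum norm.

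These facts follow from a description of the posterior draws: every jump reflects a true change of $f$ in the same direction, and no significant feature of $f$ is missed. If the knots repel each other, however weakly, this holds uniformly over all bounded functions.

Guarantees of this kind are familiar for frequentist multiscale methods, where they come from a calibrated constraint (Davies and Kovac, 2001; Dümbgen and Spokoiny, 2001; Frick et al., 2014). The closest Bayesian results concern estimation. Castillo and Ročková (2021) obtain supremum norm rates for tree priors. Ročková and Rousseau (2024) obtain locally adaptive rates for partition priors that penalize short intervals. The simultaneous control of the signs of the jumps, which is what (3) requires, is new to our knowledge.

Section 2 gives the priors and the results, Section 3 some examples and Section 4 a discussion. The proofs are in the appendices.

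## 2 Construction of the test

### 2.1 The testing procedure

Knots $0=t_0<t_1<\dots<t_k=1$ define cells $I_j=(t_{j-1},t_j]$, with $0$ attached to $I_1$. A draw from the prior is a pair $(h,\sigma)$ with

$$h=\sum_{j=1}^k\omega_{I_j}\mathbb I_{I_j},\qquad \Pi(k)=\pi_k,\qquad \omega_{I_j}\overset{iid}{\sim}g,\qquad \sigma\sim\pi_\sigma,$$

where $\sigma$ is independent of $h$. Given $k$, we consider two choices for the knots.

- **Regular grid:** $t_j=j/k$.
- **Free knots:** $(t_1,\dots,t_{k-1})$ has density proportional to $\prod_j|I_j|^a$, for a fixed $a\ge0$.

The value $a=0$ gives uniform knots, and $a=1$ gives the even order statistics used by Green (1995). The test rejects when $B_{0,1}<1$.

We treat other qualitative hypotheses at the same time. Let $e=(e_1,\dots,e_r)$ be an alternating sequence of signs. Numbers $z_0,\dots,z_r$ *follow* $e$ if $e_j(z_j-z_{j-1})>0$ for all $j$. Let $\mathcal F_e$ be the set of functions whose values at points $x_0<\dots<x_r$ never follow $e$. Then $\mathcal F_{(+)}=\mathcal F$, the set $\mathcal F_{(-,+)}$ consists of the unimodal functions, and longer patterns bound the number of modes. We write $B^e_{0,1}$ for (3) with $\mathcal F_e$ in place of $\mathcal F$.

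For an interval $S$, let $n_S$ be the number of design points in $S$, and let $\bar f_S,\bar Y_S$ be the averages over these points.

### 2.2 Theoretical results

We use the following conditions.

**C1** The density $g$ is continuous, bounded and positive on $\mathbb R$. The density $\pi_\sigma$ is continuous and positive on $(0,\infty)$.

**C2** (regular grid) $\pi_k\lesssim e^{-ck}$ for some $c>0$, and $-\log\pi_k/(k\log k)\to\lambda\in[0,\infty)$.

**C3** (free knots) $\pi_k>0$ for all $k\ge1$, and $k^{-A}\lesssim\pi_{k+1}/\pi_k\lesssim k^{-1-a}$ for some $A$.

For $\alpha\in(0,1]$, let $\mathcal H(\alpha,L)$ be the set of $f$ with $|f(x)-f(y)|\le L|x-y|^\alpha$. For $\alpha\in(1,2]$, it is the set of $f$ with $f'\in\mathcal H(\alpha-1,L)$. Let $d_\infty$ be the supremum distance.

Fix $M>0$. When $a>0$, we call *admissible* any class $\mathcal C$ of functions bounded by $M$, including the class of all of them. When $a=0$, we also require that $\mathcal C$ has uniformly bounded total variation or lies in some $\mathcal H(\alpha,L)$. The monotone functions bounded by $M$ are thus admissible for every $a\geq 0$.

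**Theorem 1** *Consider free knots under **C1** and **C3**, and let $\mathcal C$ be admissible. There exist $\theta>0$, and constants $C_1,C_2$ depending only on $M$, $\sigma_0$ and the prior, such that the following hold for every pattern $e$.*

*(a) $P_f(B^e_{0,1}\ge n^{\theta})\to1$ uniformly over $f\in\mathcal C\cap\mathcal F_e$.*

*(b) $P_f(B^e_{0,1}\le n^{-\theta})\to1$ uniformly over the $f\in\mathcal C$ for which there are intervals $S_0<\dots<S_r$ with*

$$e_j(\bar f_{S_j}-\bar f_{S_{j-1}})>C_1\left(\sqrt{\frac{\log n}{n_{S_j}}}+\sqrt{\frac{\log n}{n_{S_{j-1}}}}\right),\qquad j=1,\dots,r.\tag{4}$$

*(c) For all $\alpha\in(0,2]$ and $L>0$, $P_f(B_{0,1}\le n^{-\theta})\to1$ uniformly over the $f\in\mathcal C\cap\mathcal H(\alpha,L)$ with*

$$d_\infty(f,\mathcal F)\ge\rho_n:=C_2L^{1/(2\alpha+1)}(\log n/n)^{\alpha/(2\alpha+1)}.\tag{5}$$

*If $a>0$, any $\theta<\min(a,1/2)$ is allowed.*

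The rate (5) is minimax, logarithm included, by the classical argument (see Dümbgen and Spokoiny, 2001). For small $c$, no test separates $f=0$ from a bump of height $c\rho_n$ and width of order $\rho_n^{1/\alpha}$ at an unknown location, and such a bump is at distance $c\rho_n/2$ from $\mathcal F$. Part (b) needs no smoothness when $a>0$, and then gives consistency at every continuous $f\notin\mathcal F_e$.

Theorem 1 is a consequence of the next result.

**Theorem 2** *Under the assumptions of Theorem 1, there exist $\theta,c_*,C_*>0$ such that, with $P_f$-probability tending to one uniformly over $f\in\mathcal C$, the posterior gives mass at least $1-n^{-\theta}$ to the step functions with the following two properties.*

*(i) Every cell contains a design point, and any two adjacent cells $I<J$ satisfy*

$$\operatorname{sign}(\omega_J-\omega_I)\,(\bar f_J-\bar f_I)\ge c_*\sqrt{(n_I^{-1}+n_J^{-1})\log n}.$$

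*(ii) For every cell $I$ and every interval $S\subset I$ with $n_S\ge1$,*

$$|\bar f_S-\omega_I|\le C_*\sqrt{\log n/n_S}.$$

*The constant $C_*$ depends only on $M$, $\sigma_0$ and the prior. If $a>0$, any $\theta<\min(a,1/2)$ is allowed.*

**Corollary 1** *A step function $h$ with properties (i) and (ii) satisfies, for all $x\in[0,1]$,*

$$|h(x)-f(x)|\le C\inf_{4/n\le\ell\le1/2}\Big\{\sup_{|y-x|\le\ell}|f(y)-f(x)|+\sqrt{\log n/(n\ell)}\Big\},$$

*where $C$ depends only on $c_*,C_*$. Hence the posterior contracts in supremum norm at the rate $(\log n/n)^{\alpha/(2\alpha+1)}$ on bounded subsets of $\mathcal H(\alpha,L)$, for every $\alpha\le1$.*

We now turn to the regular grid.

**Theorem 3** *Consider the regular grid under **C1** and **C2**. Let $f\in\mathcal F$ be continuously differentiable and not constant. Put $s=\frac32(1+\lambda)\kappa(f)$ and let $0<\beta<|s-1|/3$. Then, with $P_f$-probability tending to one,*

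$$B_{0,1}\ge n^{\beta}\ \text{ if }s>1,\qquad\qquad B_{0,1}\le\exp(-n^{\beta})\ \text{ if }s<1.$$

The proofs are in Appendix A, and the main ideas are as follows. With free knots, a jump in the wrong direction can be removed without touching the other knots. The likelihood lost is due to the noise alone, and on average over the position of the knot it is a factor $n^{o(1)}$. The saving in prior cost is a power of $n$.

On the regular grid no knot can be removed alone. The posterior chooses $k\asymp(n/\log n)^{1/3}$ according to $\int f'^2$. Where the slope is smallest, two adjacent heights are then in the wrong order with probability about $k^{-s}$, and there are of order $k$ such pairs. The delicate point is that $k$ is selected with the same data.

### 2.3 A choice for the prior

The simplest choice is $a=0$ with $k-1$ Poisson, so that the knots form a Poisson process. For $a>0$, the weights $\pi_k\propto\mu^k/\Gamma(k(1+a))$ satisfy **C3** for every $\mu>0$. With $a=1$, this amounts to keeping every second point of a Poisson process conditioned to have an odd number of points. Theorem 1 then holds over all bounded functions and for all $\theta<1/2$.

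The posterior probability in (3) can be estimated by the proportion of monotone draws in a reversible jump sampler (Green, 1995). The prior probability is $\Pi(\mathcal F)=\sum_k\pi_k/k!$.

## 3 Examples

A geometric prior has $\lambda=0$ and a Poisson prior has $\lambda=1$. Table 1 gives the limiting decisions, from Theorems 1 and 3, for four strictly decreasing functions. The last one is the function $f_8$ of Salomond (2013).

Table 1: Limiting decision of the Bayes factor about $H_0$

| $f(x)$ | $\kappa(f)$ | Grid, geometric | Grid, Poisson | Uniform knots, Poisson |
|---|---|---|---|---|
| $-x$ | $1$ | accept | accept | accept |
| $-x-x^2/2$ | $3/7$ | reject | accept | accept |
| $e^{-x}$ | $2/(e^2-1)\approx0.31$ | reject | reject | accept |
| $-x^2/2$ | $0$ | reject | reject | accept |

## 4 Discussion

For monotonicity, the contact between the two hypotheses does not force one to enlarge the null. It is enough that the prior can drop each unnecessary parameter separately. A flat stretch is then fitted without spurious jumps, whereas the regular grid fills it with knots that are needed elsewhere.

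Our results are asymptotic, and the constant in (5) is not optimized. We do not treat the critical case $s=1$, nor free knots with a geometric prior on $k$, which violates **C3**. Convexity would need a new argument, because removing a knot from a continuous linear spline changes the fit outside the two adjacent cells.

## References

Akakpo, N., Balabdaoui, F., and Durot, C. (2014). Testing monotonicity via local least concave majorants. *Bernoulli*, 20:514–544.

Baraud, Y., Huet, S., and Laurent, B. (2005). Testing convex hypotheses on the mean of a Gaussian vector. Application to testing qualitative hypotheses on a regression function. *Ann. Statist.*, 33:214–257.

Castillo, I. and Ročková, V. (2021). Uncertainty quantification for Bayesian CART. *Ann. Statist.*, 49:3482–3509.

Chakraborty, M. and Ghosal, S. (2021). Convergence rates for Bayesian estimation and testing in monotone regression. *Electron. J. Stat.*, 15:3478–3503.

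Davies, P. L. and Kovac, A. (2001). Local extremes, runs, strings and multiresolution. *Ann. Statist.*, 29:1–65.

Dümbgen, L. and Spokoiny, V. G. (2001). Multiscale testing of qualitative hypotheses. *Ann. Statist.*, 29:124–152.

Frick, K., Munk, A., and Sieling, H. (2014). Multiscale change point inference. *J. R. Stat. Soc. Ser. B*, 76:495–580.

Ghosal, S. and van der Vaart, A. (2007). Convergence rates of posterior distributions for non-i.i.d. observations. *Ann. Statist.*, 35:192–223.

Green, P. J. (1995). Reversible jump Markov chain Monte Carlo computation and Bayesian model determination. *Biometrika*, 82:711–732.

Holmes, C. C. and Heard, N. A. (2003). Generalized monotonic regression using random change points. *Stat. Med.*, 22:623–638.

Nguyen, X. X. and Zessin, H. (1979). Integral and differential characterizations of the Gibbs process. *Math. Nachr.*, 88:105–115.

Ročková, V. and Rousseau, J. (2024). Ideal Bayesian spatial adaptation. *J. Amer. Statist. Assoc.*, 119:2078–2091.

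Salomond, J.-B. (2013). Adaptive Bayes test for monotonicity. arXiv:1303.6466v1.

Salomond, J.-B. (2018). Testing un-separated hypotheses by estimating a distance. *Bayesian Anal.*, 13:461–484.

Scott, J. G., Shively, T. S., and Walker, S. G. (2015). Nonparametric Bayesian testing for monotonicity. *Biometrika*, 102:617–630.

## A Proof of Theorems 1, 2 and 3

We identify functions with their vectors of values at the design points, and $\|\cdot\|$ is the Euclidean norm. Throughout, $n$ is large. "Whp" means with probability tending to one, uniformly over $\mathcal C$ in the case of free knots. For the regular grid, $f$ is fixed and $M=\|f\|_\infty$. An interval is *empty* if it contains no design point.

Let $\xi_S=\sqrt{n_S}\,\bar\epsilon_S$, with $\xi_S=0$ for empty $S$. The event

$$\Omega_n=\{\max_S\xi_S^2\le6\log n,\ \|\epsilon\|^2\le2n\}$$

holds whp.

The likelihood is proportional to $\mathcal L(h,\sigma)=\sigma^{-n}\exp\{-\|Y-h\|^2/(2\sigma^2)\}$. Integrating out the heights gives $\sigma^{-n}e^{-\mathrm{RSS}/(2\sigma^2)}\prod_I\psi_I$. Here RSS is the residual sum of squares of the partition, $\psi_I=1$ for an empty cell, and otherwise

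$$\psi_I=\int e^{-n_I(\omega-\bar Y_I)^2/(2\sigma^2)}g(\omega)\,d\omega .$$

For $n_I\geq1$ and $\sigma$ in a compact subset of $(0,\infty)$,

$$n_I^{-1/2}e^{-\sigma_0^2\xi_I^2/(2\sigma^2)}\lesssim\psi_I\le\min(1,Cn_I^{-1/2}),\qquad \psi_I\asymp n_I^{-1/2}\ \text{ if }|\bar Y_I|\le M+1.\tag{6}$$

For the first lower bound, integrate over the interval of length $n_I^{-1/2}$ that starts at $\bar f_I$ and points towards $\bar Y_I$. On it, $g$ is bounded below and $n_I(\omega-\bar Y_I)^2\le\sigma_0^2\xi_I^2+1$. The other bounds are immediate from **C1**.

For adjacent non empty intervals $I<J$, put

$$m=\frac{n_In_J}{n_I+n_J},\qquad\Delta=\sqrt m(\bar f_J-\bar f_I),\qquad Z=\sqrt m(\bar\epsilon_J-\bar\epsilon_I).\tag{7}$$

Then $Z\sim\mathcal N(0,1)$ and $Z^2+\xi_{I\cup J}^2=\xi_I^2+\xi_J^2$.

All lemmas are proved in Appendix B.

### A.1 Proof of Theorem 2

**Lemma 1** *Let $\eta\in(0,1/2)$ and $\delta>0$.*

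*(a) For free knots, there are $c>0$ and $\bar\sigma$, the latter depending only on $M$, $\sigma_0$ and the prior, such that whp*

$$\Pi\big(k\le\delta n,\ (1-\eta)\sigma_0^2\le\sigma^2\le\bar\sigma^2\mid Y\big)\ge1-e^{-cn}.$$

*(b) Under the assumptions of Theorem 3, the same holds with $\bar\sigma^2=(1+\eta)\sigma_0^2$.*

**Lemma 2** *There is $C_*$, depending only on $M$, $\sigma_0$ and the prior, such that on $\Omega_n$ and for all $\sigma^2\in[\sigma_0^2/2,\bar\sigma^2]$,*

$$\Pi(k\le n\text{ and (ii) fails}\mid\sigma,Y)\le1/n.$$

**Lemma 3** *There are $\theta,c_*>0$ and $\eta\in(0,1/2)$ such that whp, for all $\sigma^2\in[(1-\eta)\sigma_0^2,\bar\sigma^2]$,*

$$\Pi(\text{(ii) holds and (i) fails}\mid\sigma,Y)\le n^{-\theta}.$$

*If $a>0$, any $\theta<\min(a,1/2)$ is allowed.*

Theorem 2 follows by adding the three bounds and decreasing $\theta$ slightly.

### A.2 Proof of Theorem 1

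We start with two elementary facts.

First, if the averages of a function over intervals $S_0<\dots<S_r$ follow $e$, then the function is not in $\mathcal F_e$. Indeed, one can pick in the $S_j$ design points where it is alternately largest and smallest.

Second, a step function lies outside $\mathcal F_e$ if and only if $e$ is a subsequence of the signs of its jumps. Necessity is clear. Conversely, take jumps at $u_1<\dots<u_r$ with signs $e$, and set $u_{r+1}=1$ and $x_0=u_1$. Let $x_j$ maximize $e_j$ times the function on $(u_j,u_{j+1}]$. The values at $x_0,\dots,x_r$ then follow $e$.

Now let $h$ satisfy (i) and (ii), and let $\tilde f$ be the step function equal to $\bar f_I$ on each cell $I$ of $h$. By (i), the jumps of $h$ and $\tilde f$ have the same signs. Hence $h\in\mathcal F_e$ if and only if $\tilde f\in\mathcal F_e$.

**Consistency under $H_0$.** If $f\in\mathcal F_e$, the first fact shows that $\tilde f\in\mathcal F_e$, so $h\in\mathcal F_e$. By Theorem 2, $\Pi(\mathcal F_e\mid Y)\ge1-n^{-\theta}$ whp. The prior odds are a positive constant, so (a) follows after decreasing $\theta$ slightly.

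**Consistency under $H_1$.** By (ii), $|\bar f_S-\bar f_I|\le2C_*\sqrt{\log n/n_S}$ whenever $S$ lies in a cell $I$. For an arbitrary interval $S$, the cells contained in $S$ contribute nothing to the sum of $f-\tilde f$ over $S$, and at most two other cells meet $S$. So the averages of $f$ and $\tilde f$ over $S$ differ by at most $4C_*\sqrt{\log n/n_S}$.

If (4) holds with $C_1=4C_*$, the averages of $\tilde f$ over the $S_j$ therefore follow $e$. Thus $h\notin\mathcal F_e$, which gives (b).

**Separation rate.** Let $\rho=f(y)-f(x)$ be the largest increment of $f$ over pairs $x\le y$. Comparing $f$ with its running minimum gives $\rho\ge d_\infty(f,\mathcal F)\ge\rho_n$. Put $\ell=(\rho_n/(4L))^{1/\alpha}$, so that $\ell\to0$ and $n\ell\to\infty$.

The function $f$ increases by at most $\rho/4$ over any interval of length at most $\ell/8$. For $\alpha\le1$ this is the Hölder condition. For $\alpha>1$, the increment over an interval of length $\ell$ with endpoint $z$ is at least $\ell f'(z)-L\ell^\alpha$. Hence $f'(z)\le2\rho/\ell$ for all $z$, which gives the claim.

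The intervals $S_0=[x,x+\ell/8]$ and $S_1=[y-\ell/8,y]$ are therefore disjoint, lie in $[x,y]$ and satisfy $\bar f_{S_1}-\bar f_{S_0}\ge\rho_n/2$. Each contains at least $n\ell/16$ design points. If $C_2\ge4$, then $n\ell\rho_n^2\ge C_2^2\log n$. So (4) holds with $e=(+)$ once $C_2>\max(4,16C_1)$. This proves (c). ∎

### A.3 Proof of Corollary 1

Fix $x$ and $\ell$. Let $R$ be the quantity in braces and $V=[x-\ell,x+\ell]\cap[0,1]$. Call a cell $J$ *wide* if $|J\cap V|\ge\ell/2$. Applying (ii) to $J\cap V$ and to $J$ shows that $\omega_J$ and $\bar f_J$ are then within $CR$ of $f(x)$. This settles the case where the cell $I$ containing $x$ is wide.

Otherwise $I\subset V$. Since $V$ extends to distance $\ell$ on at least one side of $x$, the cell $I$ has a neighbour $J$ that is wide or contained in $V$. Hence $|\bar f_J-\bar f_I|\lesssim R$, and (i) gives $\sqrt{\log n/n_I}\lesssim R$. By (ii), $|\omega_I-\bar f_I|\lesssim R$, while $|\bar f_I-f(x)|\le R$. ∎

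### A.4 Proof of Theorem 3

For small $\eta>0$, define

$$K=\left(\frac{n\int f'^2}{4(1+\lambda)\sigma_0^2\log n}\right)^{1/3},\quad\mathcal K=\{k:|k/K-1|\le\eta\},\quad\Sigma=\{\sigma:|\sigma^2/\sigma_0^2-1|\le\eta\}.$$

**Lemma 4** *For each $\eta$ there is $c>0$ such that whp $\Pi(k\notin\mathcal K\text{ or }\sigma\notin\Sigma\mid Y)\le e^{-cK\log n}$.*

Let $\Delta_{kj}\le 0$ and $Z_{kj}$ be the quantities (7) for cells $j$ and $j+1$ of the grid with $k$ cells. Let $q_k(Y)$ be the posterior probability of $k$, conditionally on $k\in\mathcal K$ and $\sigma\in\Sigma$. The next lemma says that the selection of $k$ hardly favours extreme values of $Z_{kj}$.

**Lemma 5** *Suppose that $\kappa(f)>0$ and that $\eta$ is small enough. For every $D>0$, all large $n$, all $k\in\mathcal K$, $j<k$ and all measurable $\varphi:\mathbb R\to[0,1]$,*

$$\mathrm E_f[q_k(Y)\varphi(Z_{kj})]\le2\,\mathrm E_f[q_k(Y)]\,\mathrm E[\varphi(Z_{kj})]+n^{-D}.$$

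Put $s(x)=\frac32(1+\lambda)f'(x)^2/\int f'^2$, so that $s=\min_xs(x)$. For $k\in\mathcal K$ we have $m\sim n/(2k)$, and adjacent cell averages of $f$ differ by $(f'(j/k)+o(1))/k$. Hence, uniformly in $k$ and $j$,

$$\Delta_{kj}^2=\tfrac43\sigma_0^2(K/k)^3\{s(j/k)+o(1)\}\log n.\tag{8}$$

Given $k\in\mathcal K$, $\sigma\in\Sigma$ and $Y$, the heights $\omega_j=\omega_{I_j}$ are independent. On $\Omega_n$, all cell averages of $Y$ lie in $[-M-1,M+1]$. By (6), the density of $\omega_j$ is then at most a constant times the $\mathcal N(\bar Y_{I_j},\sigma^2/n_{I_j})$ density, and at least a constant times it on $[-M-2,M+2]$. Therefore

$$\Phi\Big(\frac{\Delta_{kj}+\sigma_0Z_{kj}}\sigma\Big)-e^{-cn/K}\lesssim\Pi(\omega_j<\omega_{j+1}\mid k,\sigma,Y)\lesssim\Phi\Big(\frac{\Delta_{kj}+\sigma_0Z_{kj}}\sigma\Big).\tag{9}$$

**The case $s<1$.** Fix $s'\in(s,1)$ and put $d=(\frac43\sigma_0^2s'\log n)^{1/2}$. For small $\eta$, (8) and the continuity of $s(\cdot)$ show that each $k\in\mathcal K$ has at least $cK$ odd indices $j$ with $|\Delta_{kj}|\le d$.

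For given $k$, the corresponding $Z_{kj}$ are independent, and $P(\sigma_0Z_{kj}\ge d/2)=n^{-s'/6+o(1)}$. By Chernoff's bound and a union bound over $k$, whp every $k\in\mathcal K$ has at least $n^{1/3-s'/6+o(1)}$ odd indices with $\Delta_{kj}+\sigma_0Z_{kj}\ge-d/2$.

By (9), each of these disjoint pairs of heights is in the wrong order with conditional probability at least $n^{-s'/(6(1-\eta))+o(1)}$. By independence,

$$\Pi(\mathcal F\mid k,\sigma,Y)\le\exp\big\{-n^{1/3-s'/(3(1-\eta))+o(1)}\big\}$$

uniformly on $\mathcal K\times\Sigma$. Take $s'$ close to $s$ and $\eta$ small, and add the bound of Lemma 4, noting that $K\log n\gg n^{1/3}$.

**The case $s>1$.** Let $\varphi_{kj}(z)=\exp\{-(\Delta_{kj}+\sigma_0z)_-^2/(2(1+\eta)\sigma_0^2)\}$, where $u_-=\max(-u,0)$. By (9), on $\Omega_n$,

$$\Pi(\mathcal F^c,\ k\in\mathcal K,\ \sigma\in\Sigma\mid Y)\lesssim\sum_{k\in\mathcal K}q_k(Y)\sum_{j<k}\varphi_{kj}(Z_{kj}).$$

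A Gaussian integral and (8) give

$$\mathrm E\,\varphi_{kj}(Z_{kj})\le2\exp\Big\{-\frac{\Delta_{kj}^2}{2(2+\eta)\sigma_0^2}\Big\}\le n^{-s/3+O(\eta)}.$$

By Lemma 5 and $\sum_kq_k=1$, the double sum has expectation at most $n^{(1-s)/3+O(\eta)}$. For small $\eta$, Markov's inequality and Lemma 4 complete the proof. ∎

## B Proof of Lemmas 1 to 5

### B.1 Proof of Lemma 1

We may take $\delta$ as small as we wish. There are at most $(e/\delta)^{\delta n}$ partitions of the design into at most $\delta n$ consecutive blocks. If $h$ is constant on the blocks, then $\|Y-h\|/\sigma_0$ is at least the distance from $\epsilon$ to the span of $f$ and the block indicators. This span has dimension at most $\delta n+1$, and $P(\chi^2_d>t)\le2^{d/2}e^{-t/4}$. So for any $\eta'>0$ and small $\delta$, a union bound gives, whp,

$$\|Y-h\|^2\ge(1-\eta')n\sigma_0^2\quad\text{for all $h$ with }k\le\delta n.\tag{10}$$

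Likelihood ratios have mean one. As in the usual remaining mass argument (Ghosal and van der Vaart, 2007), Markov's inequality gives, whp,

$$\int_{k>\delta n}\mathcal L\,d\Pi\le n\,\Pi(k>\delta n)\,\mathcal L(f,\sigma_0).\tag{11}$$

(a) Restricting to $k=1$, $|\omega|\le1$ and $\sigma\in[1,2]$ shows that $\int\mathcal L\,d\Pi\ge e^{-Cn}$ on $\Omega_n$. Since $\mathcal L\le\sigma^{-n}$, the set $\{\sigma>\bar\sigma\}$ has exponentially small posterior mass for large $\bar\sigma$. By **C3**, $\Pi(k>\delta n)\le e^{-cn\log n}$, so (11) disposes of $\{k>\delta n\}$.

Now fix $h$ satisfying (10) with $\eta'=\eta/3$. Let $\sigma^2/\sigma_0^2<1-\eta$ and $\sigma'^2/\sigma_0^2\in[1-2\eta/3,1-\eta/3]$. The ratio $\mathcal L(h,\sigma)/\mathcal L(h,\sigma')$ decreases in $\|Y-h\|$. When (10) is an equality, $n^{-1}\log\mathcal L$ is a fixed function of $\sigma$, strictly increasing up to $\sigma^2=(1-\eta/3)\sigma_0^2$. The ratio is therefore at most $e^{-cn}$. Integrating over $\sigma$ and $\sigma'$ gives the lower bound on $\sigma$.

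(b) Fix $t>0$. The set where $\|h-f\|_\infty\le t$ and $|\sigma-\sigma_0|\le t$ has positive prior mass. For small $t$, on this set and on $\Omega_n$, we have $\mathcal L(h,\sigma)\ge e^{-Ctn}\mathcal L(f,\sigma_0)$. Hence $\int\mathcal L\,d\Pi\ge e^{-o(n)}\mathcal L(f,\sigma_0)$, and **C2** with (11) disposes of $\{k>\delta n\}$.

For $k\le\delta n$ and $y=\sigma_0^2/\sigma^2$, (10) gives

$$\frac2n\log\frac{\mathcal L(h,\sigma)}{\mathcal L(f,\sigma_0)}\le\log y-(1-\eta')y+1+o_P(1).$$

For small $\eta'$, this is whp bounded by a negative constant on $\{|1/y-1|>\eta\}$. ∎

### B.2 Proof of Lemma 2

Let $T$ be the set of interior knots. Given $\sigma$, its posterior density with respect to Lebesgue measure on the union of the ordered simplices is proportional to

$$p(T)=w_k\,e^{-\mathrm{RSS}/(2\sigma^2)}\prod_I|I|^a\psi_I,\qquad w_k=\pi_k\frac{\Gamma(k(1+a))}{\Gamma(1+a)^k}.$$

By **C3**, $k^{-A}\lesssim w_{k+1}/w_k\lesssim1$. On $\Omega_n$, (6) gives $n^{-7}\le\psi_I\le1$.

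Fix a block $S$ of consecutive design points and a constant $b$. Let $\mathcal T_S$ be the set of $T$ with $k\le n$ for which $S$ lies in one cell $I$ and $n_S(\bar Y_S-\bar Y_I)^2>b^2\log n$. Then $I$ contains design points to the left of $S$, to the right of $S$, or both. On each such side, insert a knot anywhere in the middle third of the gap between $S$ and the next design point. Call the result $T'$.

The new cells have length at least $1/(3n)$, and RSS decreases by at least $b^2\log n$. Hence $p(T')\ge n^{b^2/(2\bar\sigma^2)-C}p(T)$, with $C$ independent of $b$.

The gaps used contain no knot of $T$. So in each of the three cases the map from $T$ and the new knots to $T'$ is injective and preserves Lebesgue measure. The new knots range over a set of measure at least $(3n)^{-2}$. Integrating gives

$$\Pi(\mathcal T_S\mid\sigma,Y)\le3(3n)^2n^{C-b^2/(2\bar\sigma^2)}.$$

Also, given $T$, the event $n_I(\omega_I-\bar Y_I)^2>b^2\log n$ has posterior probability at most $n^{7-b^2/(2\bar\sigma^2)}$.

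Sum these bounds over the at most $n^2$ blocks and $n$ cells, and take $b$ large. Outside the resulting event, the triangle inequality gives (ii) with $C_*=2b+\sqrt6\sigma_0$. ∎

### B.3 Proof of Lemma 3

**The noise near a point.** Let $\xi_-(x)$ and $\xi_+(x)$ be the maxima of $|\xi_S|$ over the intervals $S=(y,x]$ and $S=(x,y]$ respectively. For $x\le x'$, put

$$X^2=\xi_-(x)^2+\xi_{(x,x']}^2+\xi_+(x')^2,\qquad W(x,x')=e^{(1-\eta)X^2/2}.$$

The three terms of $X^2$ are independent. Choose $q>1$ with $1/q>1-\eta$, and group the intervals according to $q^j\le n_S<q^{j+1}$. The maximal inequality for Gaussian partial sums gives $P(\xi_\pm(x)>t)\lesssim e^{-t^2/(2q)}\log n$. Hence

$$\mathrm E\,W(x,x')\lesssim\log^2n.\tag{12}$$

On $\Omega_n$ we have $X^2\le18\log n$. Given $\zeta>0$, we can thus choose $c_*$ and $\eta$ so small that, for all $\sigma^2\ge(1-\eta)\sigma_0^2$,

$$\exp\big\{(c_*\sqrt{\log n}+\sigma_0X)^2/(2\sigma^2)\big\}\le n^\zeta W(x,x').\tag{13}$$

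From now on we work on $\Omega_n$. All bounds are uniform in $\sigma^2\in[(1-\eta)\sigma_0^2,\bar\sigma^2]$.

**Removing one knot.** Call a knot *false* if one of its two cells is empty, or if they violate the inequality in (i). Property (i) fails exactly when there is a false knot. For $x\notin T$, define

$$\varrho(T,x)=\frac{p(T\cup\{x\})}{p(T)}\,\Pi(x\text{ is false}\mid T\cup\{x\},\sigma,Y).$$

Sending $(T,x)$ to the configuration $T\cup\{x\}$ with the knot $x$ marked is a measure preserving bijection, up to null sets. This gives the identity of Nguyen and Zessin (1979):

$$\mathrm E[\text{number of false knots}\mid\sigma,Y]=\int_0^1\mathrm E[\varrho(T,x)\mid\sigma,Y]\,dx.\tag{14}$$

Let $x$ split the cell $U$ of $T$ into $I<J$. The prior contributes a factor at most $C\min(|I|,|J|)^a$ to $\varrho$. If $I$ or $J$ is empty, the integrated likelihood is unchanged, so $\varrho\lesssim n^{-a}$.

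Otherwise use the notation (7), for which $\min(|I|,|J|)\le4m/n$, and put $\hat\Delta=\Delta+\sigma_0Z$. The split decreases RSS by $\hat\Delta^2$. A jump of sign $v\in\{-1,1\}$ is false only if $v\Delta<c_*\sqrt{\log n}$. Since $g$ is bounded, the heights with $v(\omega_J-\omega_I)>0$ contribute at most

$$\frac{C\,\Phi(v\hat\Delta/\sigma)\,e^{\hat\Delta^2/(2\sigma^2)}}{\sqrt{n_In_J}\ \psi_U}\lesssim m^{-1/2}\exp\Big\{\frac{(v\hat\Delta)_+^2+\sigma_0^2\xi_U^2}{2\sigma^2}\Big\}$$

to the ratio of integrated likelihoods. Here we used (6) and $\Phi(t)e^{t^2/2}\le e^{t_+^2/2}$.

For a false jump, $(v\hat\Delta)_+\le c_*\sqrt{\log n}+\sigma_0|Z|$. Moreover $Z^2+\xi_U^2\le\xi_-(x)^2+\xi_+(x)^2$. By (13), whatever the other knots and whatever $f$,

$$\varrho(T,x)\lesssim(m/n)^a\,m^{-1/2}\,n^\zeta\,W(x,x).\tag{15}$$

**The case $a>0$.** Since $1/2\le m\le n$, we have $\varrho\lesssim n^{\zeta-\min(a,1/2)}W(x,x)$ in all cases. By (12) and Markov's inequality, $\int_0^1W(x,x)dx\le\log^3n$ whp. Now (14) proves the lemma, since $\zeta$ is arbitrary.

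**The case $a=0$.** Put $N=n^\nu$. Call $x$ *flat* if the window $[x-N^8/n,x+N^8/n]$ lies in $[0,1]$ and $f$ oscillates by at most $N^{-4}$ on it.

For small $\nu>0$, depending on $\mathcal C$, the other points lie in a set of measure at most $1/N$. Indeed, if the total variation is bounded, Markov's inequality for the variation over the window bounds this measure by $CN^{12}/n$. In a Hölder class, only the points within $N^8/n$ of $0$ or $1$ fail to be flat.

Apply (14), restricted to each of two kinds of false knots, together with (12) and (15). Whp:

- the false knots at non flat points have expected number $\lesssim n^\zeta N^{-1}\log^3n$;
- the false knots whose two cells are longer than $N/n$ have expected number $\lesssim n^\zeta N^{-1/2}\log^3n$.

It remains to exclude, when (ii) holds, a cell $I=(x_1,x_2]$ of length at most $N/n$ with a flat endpoint $x$. Such a cell has two neighbours $J_-$ and $J_+$. Each of these three cells either lies in the window of $x$ or covers a part of it of length at least $N^8/(2n)$. By (ii), the non empty ones satisfy

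$$|\bar f_J-f(x)|\lesssim N^{-4}\sqrt{\log n},\qquad J\in\{J_-,I,J_+\}.\tag{16}$$

Let $R$ be the integral of $W(x_1,x_2)$ over $0<x_2-x_1\le N/n$. By (12), $R\le(N/n)\log^3n$ whp. We distinguish two situations.

*One neighbour is shorter than $N^6/n$.* Delete both $x_1$ and $x_2$, which merges the three cells into a cell $U$. If $U$ is empty, the integrated likelihood is unchanged. Otherwise, two of the three cells contain $O(N^6)$ design points, so (16) gives $\sum_Jn_J(\bar f_J-\bar f_U)^2=o(1)$. Merging therefore increases RSS by at most

$$\Big\{o(1)+\sigma_0\Big(\sum_J\xi_J^2-\xi_U^2\Big)^{1/2}\Big\}^2 .$$

Also $\prod_J\psi_J\lesssim n_U^{-1/2}$. By (6) and (13),

$$p(T)\lesssim n^\zeta W(x_1,x_2)\,p(T\setminus\{x_1,x_2\}).$$

The argument for (14), with two marked knots, bounds the posterior probability of this situation by $Cn^\zeta R$.

*Both neighbours have length at least $N^6/n$.* By (ii) and (16), their heights $\omega_\pm$ are within $CN^{-3}\sqrt{\log n}$ of $f$ throughout the window. For $y\in[x_2,x_2+N^2/n]$, let $h_y$ be obtained from $h$ by deleting $I$ and letting $J_-$ and $J_+$ meet at $y$, with their heights unchanged.

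Since $|\epsilon_i|\le\sqrt{6\log n}$, the points of $(x_2,y]$ contribute $O(N^{-1}\log n)$ to $\|Y-h_y\|^2-\|Y-h\|^2$. The points of $I$ contribute at most $n_I(\bar Y_I-\omega_-)^2\le(\sigma_0|\xi_I|+o(1))^2$. Hence

$$\mathcal L(h,\sigma)\lesssim n^\zeta W(x_1,x_2)\,\frac n{N^2}\int_{x_2}^{x_2+N^2/n}\mathcal L(h_y,\sigma)\,dy.$$

Integrate this against the prior, first with $(x_1,x_2)$ fixed. The height of $I$ integrates to at most one, and $w_k/w_{k-1}\lesssim1$. The point $y$ is the only knot of $h_y$ in the range of integration, so each step function $h_y$ is counted at most once. The posterior probability of this situation is therefore

$$\lesssim n^\zeta(n/N^2)R\le n^\zeta N^{-1}\log^3n.$$

Taking $\zeta<\nu/4$ proves the lemma with $\theta=\nu/4$. ∎

### B.4 Proof of Lemma 4

Let $P_k$ be the orthogonal projection on the histograms with $k$ equal cells, and let $r_k=f-P_kf$. Then

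$$\mathrm{RSS}_k-\sigma_0^2\|\epsilon\|^2=\|r_k\|^2+2\sigma_0\langle r_k,\epsilon\rangle-\sigma_0^2\|P_k\epsilon\|^2 .$$

Given $\sigma$, the posterior of $k$ is proportional to $e^{-Q(k)}$, where

$$Q(k)=\frac{\mathrm{RSS}_k-\sigma_0^2\|\epsilon\|^2}{2\sigma^2}-\log\pi_k-\sum_I\log\psi_I .$$

By Lemma 1(b), we may assume that $k\le\delta n$ with $\delta$ small, and that $\sigma$ is as close to $\sigma_0$ as we wish. Whp, $\Omega_n$ holds and, for all $k\le n$,

$$|\langle r_k,\epsilon\rangle|\le\|r_k\|\sqrt{6\log n},\qquad\|P_k\epsilon\|^2\le2k+8\log n.$$

There is an interval on which $f'\le-c<0$. On $p$ consecutive design points of this interval, the squared distance from $f$ to any constant is at least $c^2p(p^2-1)/(12n^2)$. By convexity, $\|r_k\|^2\gtrsim n/k^2$ for $k\le\delta n$. With (6), and for small $\delta$, this gives

$$Q(k)\ge cn/k^2+\tfrac k4\log(n/k)-C\log n.$$

So for any large constant $b$, we have $Q(k)\ge c'bK\log n$ outside $[K/b,bK]$, with $c'$ independent of $b$.

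For $k=uK$ with $u\in[1/b,b]$, uniform continuity of $f'$ gives

$$\|r_k\|^2=(1+o(1))\frac{n\int f'^2}{12k^2}.\tag{17}$$

By (6) and **C2**, the last two terms of $Q(k)$ add up to $(1+\lambda+o(1))\frac k3\log n$. The noise terms are $o(K\log n)$. Hence, uniformly in $u$ and $\sigma$,

$$Q(k)=\frac{1+\lambda}3K\log n\,\Big\{\frac{\sigma_0^2}{2\sigma^2u^2}+u+o(1)\Big\}.$$

The function $1/(2u^2)+u$ has its unique minimum at $u=1$. For $b$ large and $\sigma$ close enough to $\sigma_0$, we get $Q(k)-Q(\lceil K\rceil)\ge cK\log n$ for all $k\le\delta n$ outside $\mathcal K$. Summing over $k$ proves the lemma. ∎

### B.5 Proof of Lemma 5

The idea is to resample $Z_{kj}$, and to offset the effect on the selection of $k$ by a shift of the data that is too small to change their distribution noticeably.

**Different grids have different residuals.** We first show that there is $c_0\in(0,1)$, not depending on $\eta$, such that for small $\eta$

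$$\langle r_k,r_l\rangle\le(1-c_0)\|r_k\|^2\qquad\text{for all distinct }k,l\in\mathcal K.\tag{18}$$

Since $1/2<k/l<2$ and $k\neq l$, the integer $p=l/\gcd(k,l)$ is at least $2$. The fractional parts of $ik/l$, for $0\le i<l$, take each of the values $0,1/p,\dots,(p-1)/p$ equally often. So at least $l/3$ of them lie in $[1/4,3/4]$.

For each such $i$, the function $P_kf$ is constant on the open interval of radius $1/(4k)$ around $i/l$. The function $P_lf$ jumps at the centre of this interval by at least $\min|f'|/(2l)$ and is constant on each half. These intervals are disjoint, so

$$\|r_k-r_l\|^2=\|P_kf-P_lf\|^2\gtrsim n/K^2\gtrsim\|r_k\|^2 .$$

By (17), $\|r_l\|^2=(1+O(\eta))\|r_k\|^2$, and (18) follows by polarization.

**Perturbing the data.** Write $Z=Z_{kj}=\langle\epsilon,v\rangle$, where $v$ is a unit vector supported on two cells. Let $Z'$ be an independent standard Gaussian variable, and put

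$$Y'=Y+u,\qquad u=\sigma_0(Z'-Z)v-\tau r_k,\qquad\tau=\log^3n/\|r_k\|^2 .$$

Then $Y'$ is independent of $Z$ and has law $P_{f-\tau r_k}$. Since $\|r_k\|^2\asymp K\log n$, we have $\tau\|r_k\|\le n^{-1/7}$.

Let $G$ be the event that the variables

$$Z,\quad Z',\quad\xi_S,\quad\langle\epsilon,v-P_lv\rangle,\quad\langle\epsilon,r_k-P_lr_k\rangle/\|r_k\|$$

are at most $\log n$ in absolute value, for all intervals $S$ and all $l\in\mathcal K$. The probability of $G^c$ is smaller than any power of $n$.

We have $|\langle r_l,v\rangle|\lesssim K^{-1}\sqrt{n/K}\lesssim\sqrt{\log n}$. Expanding the square therefore gives, on $G$ and for all $l\in\mathcal K$,

$$\mathrm{RSS}_l(Y')-\mathrm{RSS}_l(Y)=-2\tau\langle r_k,r_l\rangle+O(\log^2n).$$

On $G$, the cell averages of $Y$ and $Y'$ lie in $[-M-1,M+1]$. The derivative of $\psi_I$ with respect to $\bar Y_I$ is bounded by $2\|g\|_\infty$. By (6), $\log\psi_I$ is thus $C\sqrt{n_I}$-Lipschitz on that range. The support of $v$ meets a bounded number of cells of the grid $l$. So passing from $Y$ to $Y'$ changes $\sum_I\log\psi_I$ by at most

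$$C\sum_I\sqrt{n_I}\,|\bar u_I|\lesssim\log n+\tau\sqrt K\,\|r_k\|=o(\log^3n).$$

Consider the integrated likelihood of each model, with $\sigma$ restricted to $\Sigma$. For model $k$, its logarithm increases by at least

$$\{(1+\eta)^{-1}+o(1)\}\,\sigma_0^{-2}\log^3n .$$

By (18), for every other $l\in\mathcal K$ it increases by at most

$$\{(1-c_0)(1-\eta)^{-1}+o(1)\}\,\sigma_0^{-2}\log^3n .$$

For small $\eta$ the first quantity is the larger. Hence $q_k(Y)\le q_k(Y')$ on $G$, and by independence

$$\mathrm E_f[q_k(Y)\varphi(Z)]\le\mathrm E[q_k(Y')]\,\mathrm E[\varphi(Z)]+P(G^c).$$

Finally, $\tau\|r_k\|\le n^{-1/7}$. So under $P_{f-\tau r_k}$, the likelihood ratio $dP_{f-\tau r_k}/dP_f$ exceeds $2$ with probability smaller than any power of $n$. Thus $\mathrm E[q_k(Y')]\le2\,\mathrm E_f[q_k(Y)]+o(n^{-D})$, which completes the proof. ∎
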